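\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\Rb}{\overline{R}}
\newcommand{\Rt}{\widetilde{R}_{n}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newenvironment{pf}{\noindent{\bfseries Proof.} }{\hfill$\Box$\bigskip}

\begin{document}

\title{Choosing the cross-validation from the data:\\ the price of unknown stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best test size for cross-validation depends on the stability of the
learning algorithm, which is rarely known. We give a rule that chooses the
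test size from the data, and we prove an oracle inequality for it that holds
for every algorithm and every distribution when the loss is bounded.

We then determine, up to constants, the price of not knowing the stability
over the H\"older classes introduced by Cornec. In general the sample size $n$
is replaced by $n/\ln\ln n$ at a fixed confidence level, and by $n/\ln n$ in
expectation. Within the classes of hypothesis stability, adaptation is free.
The lower bounds hold for all estimators, including those that know the
algorithm and have unlimited computing power. They also show that a properly
tuned cross-validation is minimax in expectation for arbitrary concave moduli
of stability.
\end{abstract}

\section{Introduction and motivation}

A learning algorithm $\Phi$ turns a learning set
$\mathcal{D}_{n}=(X_{i},Y_{i})_{i\leq n}$, drawn i.i.d.\ from an unknown
distribution $\PP$, into a predictor $\Phi(\cdot,\mathcal{D}_{n})$. Given a
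loss $L$, we would like to estimate the generalization error
$\Rt=\E[L(Y,\Phi(X,\mathcal{D}_{n}))\mid\mathcal{D}_{n}]$, where $(X,Y)$ is a
fresh observation. Cross-validation trains on $n-v$ observations, tests on the
other $v$, and averages over splits. If $v$ is large, the tested predictors
may be worse than the final one. If $v$ is small, the estimate may be very
noisy. Both effects are governed by the stability of the algorithm. Can the
data tell us which $v$ to use?

\bigskip

Rogers and Wagner \cite{RW} and Devroye and Wagner \cite{DW} bounded the error
of leave-one-out under \emph{hypothesis stability}: deleting observations
changes the loss function little in $L_{1}(\PP)$. Kearns and Ron \cite{KR}
introduced the weaker \emph{error stability}, where only the risk has to change
little. The stronger uniform stability \cite{BE} is now well understood
\cite{BKZ,NN}, and \cite{KN} compares many variants. Cornec \cite{C} expressed
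these notions as H\"older conditions, with a constant $\lambda$ and an exponent
$\alpha$, and treated general cross-validation schemes. For $\alpha=1$ he
obtained the splitting rule $v/n\asymp(\lambda^{2}n)^{-1/3}$, with error
$(\lambda/n)^{1/3}$, and he recommended leave-one-out under uniform stability.
Later work studies the variance and bias of $k$-fold cross-validation
\cite{KKV,APS} and lower bounds on its error \cite{NUW}. Zou, Rahnama Rad and
Maleki \cite{ZRM} separate the roles of two stability coefficients, one for the
risk and one for the loss, and find that about $\sqrt{n}$ folds are needed for
regularized estimators in high dimension.

To extract a test size from these results one must know how stable the
algorithm is. Yet black-box tests have little power to certify stability
\cite{KB}; see also \cite{LB}. The goal of this article is to do without that
knowledge and to find out what this costs.

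\bigskip

Suppose that deleting a fraction $p$ of the sample moves the risk by at most
$\lambda p^{\alpha}$, and moves the loss function by at most $\lambda p^{\beta}$
in $L_{1}(\PP)$, where $0\leq\beta\leq\alpha\leq1$. Error stability alone is
the case $\beta=0$, and hypothesis stability is the case $\beta=\alpha$. Put
\[
\gamma=\gamma(\alpha,\beta)=\frac{\alpha}{1+2\alpha-\beta}.
\]
Our \textbf{main result} is Table \ref{chart}. Each entry is attained by a
cross-validation estimate, and no estimator improves on it. In the last row,
optimality refers to a single estimator used over a range of exponents
(Theorems \ref{th:loglog} and \ref{th:L1adapt}).

\begin{table}[ht]
\centering
\begin{tabular}{lcc}\hline
what is known & error at confidence $1-e^{-t}$ & expected error\\\hline\hline
$\lambda,\alpha,\beta$ & $(t/n)^{\gamma}$ & $n^{-\gamma}$\\
only that $\beta=\alpha$ & $(t/n)^{\gamma}$ & $n^{-\gamma}$\\
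nothing, or only $\beta$ & $((t+\ln\ln n)/n)^{\gamma}$ & $(\ln n/n)^{\gamma}$\\\hline
\end{tabular}
\caption{Optimal orders for $\beta<1$. For $\alpha=\beta=1$ the expected error
is of order $n^{-1/2}$ in all three rows.}
\label{chart}
\end{table}

The last row follows from an oracle inequality that makes no stability
assumption (Theorem \ref{th:oracle}). It rests on an observable bound for the
noise of cross-validation. The second row is an exception to the logarithmic
loss familiar from adaptive estimation at a point \cite{L,BL}. The reason is
that disagreements between hypothesis stable predictors have Poisson tails.
For the lower bounds, the difficulty is that an estimator may retrain on
every subsample and may read the algorithm. We build one explicit algorithm for
which the information about the risk is carried by subsets of observations,
and we control how much of it the whole sample contains.

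Several tools are borrowed. The selection principle is Lepski's \cite{L}. Its
uses closest to ours choose a window for drifting data \cite{MU,HHW}, and for
$\beta=0$ our upper bound is a standard application of it. Lemma \ref{lem:mgf}
combines the telescoping of multilevel Monte Carlo \cite{G}, the martingale of
progressive validation \cite{BKL}, and a second-order inequality used in
\cite{CMS}. The lower bounds use additive secret sharing and the testing
arguments of \cite{L,BL,S}.

\bigskip

Section 2 defines the estimates and the stability classes. Section 3 contains
the concentration inequalities, the lower bounds and the results in
expectation. A classical variance bound is proved in the appendix.

\section{Notations and definitions}

\subsection{Cross-validation}

Write $Z_{i}=(X_{i},Y_{i})$. For $T\subset\{1,\dots,n\}$, let $\psi_{-T}(z)$
be the loss at $z$ of the predictor trained without the observations indexed
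by $T$. Put $\psi_{n}=\psi_{-\emptyset}$, so that $\Rt=\PP\psi_{n}$.

Let $m$ be the power of two in $(n/4,n/2]$. The candidate test sizes form the
set $\V=\{1,2,4,\dots,m\}$, which has $J\leq\log_{2}n$ elements. Sums and
extrema over test sizes run over $\V$. We use random test sets
$\{I\}=T_{1}\subset T_{2}\subset T_{4}\subset\dots\subset T_{m}$, with
$|T_{u}|=u$ and independent of the data, from either of two designs.

\begin{example}[Leave-$v$-out]\label{ex:a}
$T_{u}$ consists of the first $u$ values of a uniform random permutation.
\end{example}

\begin{example}[Nested folds]\label{ex:b}
Here $n$ is a power of two and $I$ is uniform. Cut $\{1,\dots,n\}$ into
consecutive blocks of length $u$, and let $T_{u}$ be the block containing $I$.
This gives $(n/u)$-fold cross-validation. All the sizes together require
$2n-2$ fits.
\end{example}

\noindent In both designs,
\begin{equation}\label{unif}
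\text{given }(T_{w})_{w\geq u},\text{ the index }I\text{ is uniform on }T_{u}.
\end{equation}
Let $\E_{T}$ be the expectation over the test sets only, and put
$f_{u}=\psi_{-T_{u}}$. The cross-validation estimate of test size $v$, and the
average risk of the predictors that it tests, are
\[
\Rh_{v}=\E_{T}\,\frac1v\sum_{i\in T_{v}}f_{v}(Z_{i})=\E_{T}f_{v}(Z_{I}),
\qquad \Rb_{v}=\E_{T}\,\PP f_{v}.
\]

\begin{definition}[Splitting rule]
Let $(\rho_{u})_{u\in\V}$ be positive nonincreasing tolerances, possibly
random. A size $v$ is admissible if $|\Rh_{v}-\Rh_{u}|\leq\rho_{u}$ for all
$u\leq v$. The selected size is the largest admissible one.
\end{definition}

\noindent The size $1$ is always admissible. To set the tolerances, put
$f_{2m}=0$, $\Delta_{u}=f_{u}-f_{2u}$ and
\[
q_{u}=\E_{T}\,\Delta_{u}(Z_{I})^{2},\qquad
\widehat{S}(v)=\sum_{u\geq v}\frac{q_{u}}{u}.
\]
These are computed from the same held-out losses as the $\Rh_{u}$. The analysis
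also uses the unobservable quantities
\[
\bar q_{u}=\E_{T}\,\PP\Delta_{u}^{2},\qquad
S(v)=\sum_{u\geq v}\frac{\bar q_{u}}{u},\qquad
B(v)=\max_{u\leq v}|\Rb_{u}-\Rt|.
\]

\subsection{Stability}

Following \cite{C}, let $d_{e}(\psi,\psi')=|\PP(\psi-\psi')|$ and
$d_{1}(\psi,\psi')=\PP|\psi-\psi'|$. A \emph{modulus} is a continuous
nondecreasing function $\omega:[1,n]\to(0,1]$ such that $\omega(u)/u$ is
nonincreasing. In particular,
\begin{equation}\label{mod}
\omega(u)\geq\omega(v)\min(1,u/v)\qquad\text{for all }u,v\in[1,n].
\end{equation}

\begin{definition}[Stability class]
Let $\omega_{e}\leq\omega_{1}$ be moduli. The pair $(\Phi,\PP)$ belongs to
$\C(\omega_{e},\omega_{1})$ if, almost surely and for every nonempty $T$,
\begin{equation}\label{stab}
d_{e}(\psi_{-T},\psi_{n})\leq\omega_{e}(|T|),\qquad
d_{1}(\psi_{-T},\psi_{n})\leq\omega_{1}(|T|).
\end{equation}
It is stable in mean if these bounds hold for the expectations of the two
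distances.
\end{definition}

\begin{definition}[Critical size]
For $t\geq1$, let $v_{t}$ be the largest real $v\in[1,n]$ such that
\begin{equation}\label{crit}
v\,\omega_{e}(v)^{2}\leq t\,\omega_{1}(v).
\end{equation}
Let $w_{t}$ be the largest element of $\V$ not exceeding $v_{t}$, and put
\[
\varepsilon_{t}=\omega_{e}(v_{t})+\sqrt{t/n},\qquad
\Gamma=\max_{v\in\V}\ \frac{v}{\omega_{1}(v)}\sum_{u\geq v}\frac{\omega_{1}(u)}{u}.
\]
\end{definition}

\noindent We always have $1\leq\Gamma\leq J$. For $t\leq n$ and $w=w_{t}$,
\begin{equation}\label{star}
\omega_{e}(w)\leq\varepsilon_{t},\qquad
t\,\omega_{1}(w)/w\leq4\varepsilon_{t}^{2},\qquad t/w\leq4\varepsilon_{t}.
\end{equation}
The first bound is clear. If $w=m$, the other two follow from $m>n/4$. If
$w<m$, then $v_{t}<2w<n$ and (\ref{crit}) is an equality at $v_{t}$; they follow
from this equality and $\omega_{e}\leq\omega_{1}$.

\begin{example}[H\"older classes]\label{ex:holder}
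For $\lambda\geq1$, $0<\alpha\leq1$ and $0\leq\beta\leq\alpha$, let
$\C_{\lambda,\alpha,\beta}$ be the class with
\[
\omega_{e}(u)=\min(1,\lambda(u/n)^{\alpha}),\qquad
\omega_{1}(u)=\min(1,\lambda(u/n)^{\beta}).
\]
Since $\omega_{e}(u)^{2}/\omega_{1}(u)\geq(u/n)^{2\alpha-\beta}$, for $t\leq n$
we have $v_{t}\leq n(t/n)^{1/(1+2\alpha-\beta)}$, with equality if $\lambda=1$.
Hence $\varepsilon_{t}\leq2\lambda(t/n)^{\gamma}$, and
$\varepsilon_{t}\geq(t/n)^{\gamma}$ if $\lambda=1$. For $\beta<1$ we have
$\Gamma\leq1/(1-2^{\beta-1})$.
\end{example}

\noindent With $t=1$, condition (\ref{crit}) gives the splitting rule of \cite{C}
for $(\alpha,\beta)=(1,0)$. For $(\alpha,\beta)=(1,1)$ it gives the order of
$\sqrt n$ folds found in \cite{ZRM}.

\section{Results for risk assessment under unknown stability}

\subsection{Hypotheses $\mathcal{H}$}

Throughout, $n\geq4$, the observations are i.i.d., the loss takes values in
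$[0,1]$, and the design is that of Example \ref{ex:a} or \ref{ex:b}. The
algorithm is measurable and is defined on samples of every size, including the
empty one. These hypotheses do not include stability or symmetry. They yield two
exponential inequalities.

\begin{lemma}\label{lem:mgf}
For $v\in\V$ and $|s|\leq v/2$,
\[
\E\exp\big(s(\Rh_{v}-\Rb_{v})-6s^{2}\widehat{S}(v)\big)\leq1.
\]
\end{lemma}

\begin{pf}
\begin{enumerate}
\item \textbf{A martingale for fixed test sets.} For $i\in T_{m}$, let $w$ be
the smallest size $w\geq v$ with $i\in T_{w}$, and put
\[
h_{i}=\sum_{u\geq w}\frac{\Delta_{u}}{u}=\frac{f_{w}}{w}-\sum_{u>w}\frac{f_{u}}{u}.
\]
Both terms on the right lie in $[0,1/w]$, so $|h_{i}|\leq1/v$. Reveal first the
observations outside $T_{m}$, then those of $T_{m}\setminus T_{m/2}$, and so
on, ending with $T_{v}$. The function $h_{i}$ depends only on observations
outside $T_{w}$, so it is known before $Z_{i}$ is revealed. For $|x|\leq1/2$ we
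have $e^{x-x^{2}}\leq1+x$. Therefore
\[
\E\big[e^{s(h_{i}(Z_{i})-\PP h_{i})-s^{2}h_{i}(Z_{i})^{2}}\mid\text{past}\big]
\leq(1+s\PP h_{i})e^{-s\PP h_{i}}\leq1.
\]
With $G=\sum_{i}(h_{i}(Z_{i})-\PP h_{i})$ and $Q=\sum_{i}h_{i}(Z_{i})^{2}$,
this gives $\E e^{sG-s^{2}Q}\leq1$.

\item \textbf{Averaging over the test sets.} By Jensen's inequality,
\[
\E\exp(s\E_{T}G-s^{2}\E_{T}Q)\leq1 .
\]
We have $\sum_{i}\PP h_{i}=\sum_{u\geq v}\PP\Delta_{u}=\PP f_{v}$. By (\ref{unif}),
$\E_{T}\sum_{i}h_{i}(Z_{i})=\sum_{u\geq v}\E_{T}\Delta_{u}(Z_{I})=\Rh_{v}$.
Thus $\E_{T}G=\Rh_{v}-\Rb_{v}$. Expanding the squares, and using (\ref{unif})
and the Cauchy--Schwarz inequality, we get
\[
\E_{T}Q=\sum_{u,u'\geq v}\frac{\E_{T}[\Delta_{u}(Z_{I})\Delta_{u'}(Z_{I})]}{\max(u,u')}
\leq\sum_{u,u'\geq v}\sqrt{\frac{q_{u}}{u}\,\frac{q_{u'}}{u'}}
\sqrt{\frac{\min(u,u')}{\max(u,u')}}.
\]
This is at most $\widehat{S}(v)\sum_{j\in\mathbb{Z}}2^{-|j|/2}\leq6\widehat{S}(v)$.
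\end{enumerate}
\end{pf}

\begin{lemma}\label{lem:poisson}
Let $h$ be a function with values in $[0,1]$ that is determined by
$(T_{w})_{w\geq u}$ and by the observations outside $T_{u}$. For $s\geq0$,
\[
\E\exp\big(su\,\E_{T}h(Z_{I})-(e^{s}-1)u\,\E_{T}\PP h\big)\leq1.
\]
\end{lemma}

\begin{pf}
Condition on the test sets and on the observations outside $T_{u}$. Since
$e^{sx}\leq1+(e^{s}-1)x$ on $[0,1]$, the variable
$\exp(s\sum_{i\in T_{u}}h(Z_{i})-(e^{s}-1)u\PP h)$ has expectation at most $1$.
Apply Jensen's inequality to $\E_{T}$ and use (\ref{unif}).
\end{pf}

\subsection{Unknown stability}

\begin{theorem}[Oracle inequality]\label{th:oracle}
Assume $\mathcal{H}$. Let $t\geq1$, $\tau=t+\ln(3J^{2})$ and
\[
\sigma_{v}=6\sqrt{\tau\widehat{S}(v)}+4\tau/v.
\]
Let $\hat v$ be the size selected with tolerances $\rho_{v}=4\sigma_{v}$. For
every algorithm and every distribution, with probability at least $1-e^{-t}$,
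\[
|\Rh_{\hat v}-\Rt|\leq\min_{v\in\V}\Big\{2B(v)+45\sqrt{\tau S(v)}+\frac{55\tau}{v}\Big\}.
\]
\end{theorem}

\begin{pf}
\begin{enumerate}
\item \textbf{The noise is at most $\sigma_{v}$.} Apply Lemma \ref{lem:mgf} and
Markov's inequality with $\pm s$, for every $v$ and every
$s\in\{1/2,1,2,\dots,v/2\}$. Outside an event of probability $2J^{2}e^{-\tau}$,
all the inequalities
\[
|\Rh_{v}-\Rb_{v}|\leq6s\widehat{S}(v)+\tau/s
\]
hold. Let $s_{*}=(\tau/(6\widehat{S}(v)))^{1/2}$. If $s_{*}\geq v/2$, the choice
$s=v/2$ gives at most $4\tau/v$. If $1/2\leq s_{*}<v/2$, some $s$ is within a
factor $\sqrt2$ of $s_{*}$ and gives at most $6(\tau\widehat{S}(v))^{1/2}$. If
$s_{*}<1/2$, then $\sigma_{v}\geq1$. In every case
$|\Rh_{v}-\Rb_{v}|\leq\sigma_{v}$.

\item \textbf{The tolerances are not too large.} Apply Lemma \ref{lem:poisson}
with $h=\Delta_{u}^{2}$ and $s=1$. Outside an event of probability $Je^{-\tau}$,
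$q_{u}\leq2\bar q_{u}+\tau/u$ for all $u$. Then
$\widehat{S}(v)\leq2S(v)+4\tau/(3v^{2})$, so
\[
\sigma_{v}\leq9\sqrt{\tau S(v)}+11\tau/v .
\]
The two exceptional events have total probability at most $e^{-t}$.

\item \textbf{The selected size does as well as any $v$.} Put
$e_{u}=|\Rh_{u}-\Rt|$, so that $e_{u}\leq B(v)+\sigma_{u}$ for $u\leq v$. If
$\hat v\geq v$, admissibility gives
$e_{\hat v}\leq e_{v}+4\sigma_{v}\leq B(v)+5\sigma_{v}$. If $\hat v<v$, then
$2\hat v\leq v$ and $2\hat v$ is not admissible. Since $\sigma$ is
nonincreasing, some $u\leq\hat v$ satisfies
\[
4\sigma_{u}<e_{u}+e_{2\hat v}\leq2B(v)+2\sigma_{u}.
\]
Hence $\sigma_{\hat v}\leq\sigma_{u}<B(v)$ and $e_{\hat v}\leq2B(v)$. In both
cases $e_{\hat v}\leq2B(v)+5\sigma_{v}$, and step 2 finishes the proof.
\end{enumerate}
\end{pf}

We now compare this rule with the cross-validation tuned by someone who knows
the moduli. Up to constants, the only change is from $t$ to
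$\tau=t+O(\ln\ln n)$.

\begin{corollary}\label{cor:rates}
Assume $\mathcal{H}$, and let $(\Phi,\PP)\in\C(\omega_{e},\omega_{1})$. For $t\geq1$,
\begin{align}
\Pr\big(|\Rh_{w_{t}}-\Rt|>60\sqrt{\Gamma}\,\varepsilon_{t}\big)&\leq4e^{-t},\label{tuned}\\
\Pr\big(|\Rh_{\hat v}-\Rt|>402\sqrt{\Gamma}\,\varepsilon_{\tau}\big)&\leq e^{-t}.\label{adapted}
\end{align}
\end{corollary}

\begin{pf}
The first bound is trivial if $t>n$, and the second if $\tau>n$. Let $w=w_{t}$
and $K=4\sqrt{\Gamma}\varepsilon_{t}$. We have $\bar q_{m}\leq1$, and
$\bar q_{u}\leq\omega_{1}(u)+\omega_{1}(2u)\leq3\omega_{1}(u)$ for $u<m$. So
$S(w)\leq4/n+3\Gamma\omega_{1}(w)/w$, and (\ref{star}) gives
\[
B(w)\leq\varepsilon_{t},\qquad tS(w)\leq K^{2},\qquad t/w\leq K.
\]
With $\tau$ in place of $t$, these bounds and Theorem \ref{th:oracle} give
(\ref{adapted}).

For (\ref{tuned}), Lemma \ref{lem:poisson} shows that
$q_{u}\leq2\bar q_{u}+t/w$ for all $u\geq w$, outside an event of probability
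$\sum_{u\geq w}e^{-tu/w}\leq2e^{-t}$. In that case $t\widehat{S}(w)\leq4K^{2}$.
Apply Lemma \ref{lem:mgf} with $s=\pm t/(2K)$. Outside a further event of
probability $2e^{-t}$, we get $|\Rh_{w}-\Rb_{w}|\leq12K+2K$. It remains to add
$B(w)\leq K$.
\end{pf}

\subsection{Hypothesis stability}

Suppose now that $\omega_{e}=\omega_{1}=\omega$, with $\omega$ unknown.
Leave-one-out need not be exponentially concentrated. For example, let $Z$ be
uniform on $\mathbb{R}/\mathbb{Z}$ and $b=\omega(1)/2$. Let the loss at $z$ be
the indicator that $z$ plus the sum of the training points lies in $[0,b]$.
This pair belongs to $\C(\omega,\omega)$ and $\Rt=b$, but $\Rh_{1}=1$ with
probability $b$.

A test size must therefore still be chosen. Tolerances of order $1/u$, much
smaller than the $1/\sqrt u$ of Hoeffding's inequality, make this choice free.

\begin{theorem}[Free adaptation]\label{th:free}
Assume $\mathcal{H}$. Let $t\geq1$, and let $\tilde v$ be the size selected with
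tolerances $\rho_{u}=5t/u$. For every modulus $\omega$ and every
$(\Phi,\PP)\in\C(\omega,\omega)$,
\[
\Pr\big(|\Rh_{\tilde v}-\Rh_{w_{t}}|>20\,\varepsilon_{t}\big)\leq e^{-t}.
\]
Consequently,
$\Pr(|\Rh_{\tilde v}-\Rt|>80\sqrt{\Gamma}\,\varepsilon_{t})\leq5e^{-t}$.
\end{theorem}

\begin{pf}
We may assume $t\leq n$. Let $w=w_{t}$. By (\ref{crit}), $\omega(w)\leq t/w$.
For $u<w$ take $h=|f_{u}-f_{w}|$. Then
$|\Rh_{u}-\Rh_{w}|\leq\E_{T}h(Z_{I})$ and $\PP h\leq2t/w$. Lemma
\ref{lem:poisson} with $s=\ln(w/u)$ gives
\[
\Pr(|\Rh_{u}-\Rh_{w}|>5t/u)\leq e^{2t}(u/w)^{5t}.
\]
These probabilities decrease geometrically along $u=w/2,w/4,\dots$, and their
sum is at most $\frac{32}{31}e^{2t}2^{-5t}\leq e^{-t}$. Outside the union of
these events, $w$ is admissible. Then $\tilde v\geq w$, so
$|\Rh_{\tilde v}-\Rh_{w}|\leq5t/w\leq20\varepsilon_{t}$. The last claim follows
from (\ref{tuned}).
\end{pf}

\begin{remark}
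Lemmas \ref{lem:mgf} and \ref{lem:poisson} do not use stability. So if
(\ref{stab}) holds for all $T$ only on an event of probability $1-\delta$, in the
manner of the cross-validation weak stability of \cite{C}, then Corollary
\ref{cor:rates} and Theorem \ref{th:free} hold with $\delta$ added to each
probability.
\end{remark}

\subsection{Lower bounds}

All the lower bounds use one deterministic, symmetric algorithm, which does not
depend on $n$ or on the moduli. The response is $Y=0$ and the loss is $|y-y'|$.
An input is a \emph{record}. It consists of a name $i\in\mathbb{N}$ and a finite
ordered list of distinct finite sets $W\subset\mathbb{N}$ containing $i$, each
with a \emph{share} in $\mathbb{Z}/3\mathbb{Z}=\{-1,0,1\}$.

\begin{definition}[The algorithm $\Phi^{*}$]
Consider a test record named $i$. A set $W$ of its list is visible if, for each
$j\in W\setminus\{i\}$, the training set contains exactly one distinct record
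named $j$, and that record has a share for $W$. The label of a visible set is
the sum modulo $3$ of its $|W|$ shares. Let $g$ be the first nonzero label in the
list, with $g=0$ if there is none. The prediction is $(1+g)/2$.
\end{definition}

An \emph{estimator} $\Rh$ is any function of the sample, possibly randomized.
It may depend on $\Phi^{*}$ and on the moduli. For a class $\C$, write
\[
\mathrm{err}(\Rh,\C,x)=\sup_{\PP:\,(\Phi^{*},\PP)\in\C}\Pr(|\Rh-\Rt|\geq x).
\]

We choose $\PP$ at random. Fix $p_{k},\theta_{k}\in[0,1]$ for $1\leq k\leq n$,
put $\pi_{k}=p_{k}/\binom{n}{k-1}$, and let $M$ be a large integer.
Independently for each $W\subset\{1,\dots,M\}$ of size $k\leq n$, draw a label
\[
\xi_{W}=\pm1\ \text{ with probability }\pi_{k}(1\pm\theta_{k})/2,\qquad
\xi_{W}=0\ \text{ otherwise}.
\]
Give the members of $W$ shares that are uniform subject to having sum
$\xi_{W}$. Record $i$ lists the sets containing $i$, with its shares. All lists
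are sorted by increasing size, or all by decreasing size, and lexicographically
within a size. Let $\PP$ be uniform on these $M$ records. We denote by
$\mathbb{Q}_{\theta}$ the law of the sample, averaged over this choice of $\PP$.

If the training names form a set $A$ of size $a$, and the test name is not in
$A$, then $\binom{a}{k-1}$ sets of size $k$ are visible. The expectation of $g$
depends only on $a$; call it $F(a)$. For $a'\leq a\leq n$ and $a-a'\leq u$,
Pascal's rule gives
\begin{equation}\label{pascal}
\pi_{k}\Big[\binom{a}{k-1}-\binom{a'}{k-1}\Big]\leq p_{k}\min\Big(1,\frac{u(k-1)}{n}\Big).
\end{equation}
Let $\Lambda(u)$ be the sum over $k$ of the right-hand side.

\begin{lemma}\label{lem:family}
\begin{enumerate}
\item[(a)] Suppose that $|F(a)-F(a')|\leq\omega_{e}(a-a')$ for
$0\leq a'<a\leq n$, and that either $\Lambda\leq\omega_{1}/2$ or
$\omega_{1}\equiv1$. As $M\to\infty$, the probability that
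$(\Phi^{*},\PP)\in\C(\omega_{e},\omega_{1})$ tends to $1$, and
$\Rt\to(1+F(n))/2$ in probability.
\item[(b)] Fix $(p_{k})$ and the order of the lists. The densities
$\ell_{\theta}=d\mathbb{Q}_{\theta}/d\mathbb{Q}_{0}$ satisfy
\[
\E_{\mathbb{Q}_{0}}[\ell_{\theta}\ell_{\theta'}]
\leq\exp\Big(n\sum_{k}p_{k}\theta_{k}\theta'_{k}/k\Big).
\]
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Write $g(i,A)$ for the value of $g$ at record $i$ when the training names
form the set $A$, and $\psi_{A}$ for the loss function. Fix $A'\subset A$ with
$|A|\leq n$. The pairs $(g(i,A),g(i,A'))$, $i\notin A$, involve disjoint families
of labels, so they are independent. Their two entries differ only if some nonzero
label is visible from $A$ and not from $A'$. By (\ref{pascal}) this has
probability at most $\Lambda(|A\setminus A'|)$.

The records named in $A$ have mass at most $n/M$, and the number of pairs
$(A',A)$ is polynomial in $M$. By Hoeffding's inequality and a union bound, for
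each $\eta>0$, with probability tending to $1$, all these pairs satisfy
\[
\Big|\PP\psi_{A}-\frac{1+F(|A|)}{2}\Big|\leq\eta,\qquad
d_{1}(\psi_{A},\psi_{A'})\leq\Lambda(|A\setminus A'|)+\eta.
\]
Deleting $u$ observations deletes at most $u$ names. For
$\eta\leq\omega_{e}(1)/4$ we therefore obtain (\ref{stab}) for every possible
sample. Finally, the $n$ sampled names are distinct with probability tending to
$1$.

(b) The law of the sampled names does not depend on $\theta$. Let $A$ be their
set. If $W\not\subset A$, the sample misses a share of $W$, so the shares that it
contains are independent and uniform, whatever $\xi_{W}$ is. If $W\subset A$, the
sample contains a uniform splitting of $\xi_{W}$. Hence
$\ell_{\theta}=\prod_{W\subset A}(1+\theta_{|W|}\xi_{W})$, and
\[
\E_{\mathbb{Q}_{0}}[\ell_{\theta}\ell_{\theta'}]
\leq\prod_{k}(1+\pi_{k}\theta_{k}\theta'_{k})^{\binom nk}.
\]
To conclude, use $\binom nk\pi_{k}\leq np_{k}/k$.
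\end{pf}

By (\ref{mod}), the condition on $F$ in (a) holds as soon as, for some
$v\in[1,n]$ and all $a$,
\begin{equation}\label{Fcond}
0\leq F(a)\leq\omega_{e}(v)\qquad\text{and}\qquad|F(a+1)-F(a)|\leq\omega_{e}(v)/v.
\end{equation}
When $\theta=0$ we have $F=0$, so the condition holds for every modulus.

\begin{theorem}[Two classes]\label{th:two}
Let $\omega_{0}\leq\omega_{e}\leq\omega_{1}$ be moduli, let $1\leq t\leq n$, and
compute $\varepsilon_{t}$ from $(\omega_{e},\omega_{1})$. Every estimator
satisfies
\[
\mathrm{err}\Big(\Rh,\C(\omega_{e},\omega_{1}),\frac{\varepsilon_{t}}{40}\Big)
+e^{t/4}\,\mathrm{err}\Big(\Rh,\C(\omega_{0},\omega_{1}),\frac{\varepsilon_{t}}{40}\Big)^{1/2}\geq1.
\]
In particular,
$\mathrm{err}(\Rh,\C(\omega_{e},\omega_{1}),\varepsilon_{t}/40)\geq e^{-t/2}/4$.
\end{theorem}

\begin{pf}
Let $r=\max(\omega_{e}(v_{t}),\sqrt{t/n})$, so that $r\geq\varepsilon_{t}/2$. Only
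one of the $p_{k}$ will be nonzero. If $r=\omega_{e}(v)$, with $v=v_{t}$, take
\[
k=\lceil n/v\rceil,\qquad p_{k}=\omega_{1}(v)/2,\qquad
\theta_{k}=\omega_{e}(v)/\omega_{1}(v).
\]
Then $F(a)=\theta_{k}\big(1-(1-\pi_{k})^{\binom{a}{k-1}}\big)$. Since
$(k-1)/n\leq1/v$, inequality (\ref{pascal}) gives (\ref{Fcond}), and (\ref{mod})
gives $\Lambda\leq\omega_{1}/2$. Also $F(n)\geq\theta_{k}p_{k}/2=r/4$, and
$np_{k}\theta_{k}^{2}/k\leq t/2$ by (\ref{crit}).

If instead $r=\sqrt{t/n}$, take $k=1$, $p_{1}=1/2$ and $\theta_{1}=r$. Then
$F\equiv r/2$, $\Lambda=0$ and $np_{1}\theta_{1}^{2}=t/2$.

In both cases Lemma \ref{lem:family} applies. As $M\to\infty$, the limit of $\Rt$
is at least $1/2+r/8$ under the parameter $\theta$, and the pair is in
$\C(\omega_{e},\omega_{1})$ with probability tending to $1$. Under the parameter
$0$, the limit is $1/2$ and the class is $\C(\omega_{0},\omega_{1})$. Let
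$\mathcal{E}=\{\Rh\geq1/2+r/16\}$. By the Cauchy--Schwarz inequality,
$\mathbb{Q}_{\theta}(\mathcal{E})\leq e^{t/4}\mathbb{Q}_{0}(\mathcal{E})^{1/2}$.
As $r/16>\varepsilon_{t}/40$, the two values of $\mathrm{err}$ in the statement
are at least $1-\mathbb{Q}_{\theta}(\mathcal{E})-o(1)$ and
$\mathbb{Q}_{0}(\mathcal{E})-o(1)$. Let $M\to\infty$. For the last claim, take
$\omega_{0}=\omega_{e}$.
\end{pf}

Thus the term $20\varepsilon_{t}$ of Theorem \ref{th:free} is of the order of an
error that no estimator can avoid, whatever the modulus. We next show that the
$\ln\ln n$ of Theorem \ref{th:oracle} is also necessary.

\begin{theorem}[Price of adaptation at fixed confidence]\label{th:loglog}
Fix $0\leq\beta\leq\alpha'<\alpha''\leq1$ with $\alpha'>0$. Then
\[
\liminf_{n\to\infty}\ \inf_{\Rh}\ \sup_{\alpha\in[\alpha',\alpha'']}
\mathrm{err}\Big(\Rh,\ \C_{1,\alpha,\beta},\
\frac{1}{600}\Big(\frac{\ln\ln n}{n}\Big)^{\gamma(\alpha,\beta)}\Big)\geq\frac12.
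\]
\end{theorem}

\begin{pf}
Take $n$ large, $N=\lfloor\sqrt{\ln n}\rfloor$ and $\kappa=\frac12\ln N$. Let
$\alpha'=\alpha_{1}<\dots<\alpha_{N}=\alpha''$ be equally spaced, and put
\[
\nu_{j}=n(\kappa/n)^{1/(1+2\alpha_{j}-\beta)},\quad k_{j}=\lceil n/\nu_{j}\rceil,\quad
r_{j}=(\nu_{j}/n)^{\alpha_{j}}=(\kappa/n)^{\gamma(\alpha_{j},\beta)}.
\]
Then $\nu_{1}\to\infty$, $\nu_{N}/n\to0$, the $r_{j}$ decrease, and
$\nu_{j+1}/\nu_{j}\geq e^{c\sqrt{\ln n}}$ for a constant $c>0$. We construct one
sequence $(p_{k})$ and $N$ values of $\theta$, with densities $\ell_{j}$, such that
\begin{itemize}
\item the $j$-th value satisfies the hypotheses of Lemma \ref{lem:family}(a) for
$\C_{1,\alpha_{j},\beta}$, with $F(n)\geq r_{j}/24$;
\item $\E_{\mathbb{Q}_{0}}\ell_{j}^{2}\leq e^{\kappa}$, and
$\E_{\mathbb{Q}_{0}}\ell_{i}\ell_{j}\leq1+o(1)$ uniformly in $i\neq j$ and in $M$.
\end{itemize}

\begin{enumerate}
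\item \textbf{The case $\beta>0$.} Sort by increasing size. Put
$p_{k_{j}}=(\nu_{j}/n)^{\beta}/6$, and $p_{k}=0$ for all other $k$. By the
separation of the $\nu_{j}$, we have $\sum_{k}p_{k}\leq1/2$ and
\[
\Lambda(u)\leq\frac16\Big(\frac un\Big)^{\beta}
\sum_{j}\min\big((\nu_{j}/u)^{\beta},(u/\nu_{j})^{1-\beta}\big)
\leq\frac12\Big(\frac un\Big)^{\beta}.
\]
The $j$-th value of $\theta$ has the single nonzero entry
$\theta_{k_{j}}=(\nu_{j}/n)^{\alpha_{j}-\beta}$, so that
$\theta_{k_{j}}p_{k_{j}}=r_{j}/6$. Then $F=\theta_{k_{j}}GH$, where $G(a)$ is the
probability that a nonzero label of size $k_{j}$ is visible, and $H(a)$ is the
probability that none of smaller size is. We have $G\leq p_{k_{j}}$,
$G(n)\geq p_{k_{j}}/2$ and $H\geq1/2$. By (\ref{pascal}), the increments of $G$
and $H$ are at most $p_{k_{j}}/\nu_{j}$ and $1/\nu_{j}$ in absolute value. This
gives (\ref{Fcond}) with $v=\nu_{j}$, and $F(n)\geq r_{j}/24$. Lemma
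\ref{lem:family}(b) gives $\E\ell_{j}^{2}\leq e^{\kappa/6}$ and
$\E\ell_{i}\ell_{j}\leq1$ for $i\neq j$.

\item \textbf{The case $\beta=0$.} Here $\omega_{1}\equiv1$. Sort by decreasing
size and put $p_{k}=1/k$ for all $k$. The $j$-th value of $\theta$ is
$\theta_{k}=r_{j}/6$ for $k\geq k_{j}$, and $0$ otherwise. Then
$F=(1-H)r_{j}/6$, where $H(a)$ is now the probability that no nonzero label of
size at least $k_{j}$ is visible. The expected number of such labels is
\[
\mu(a)=\sum_{k\geq k_{j}}\frac1k\binom{a}{k-1}\Big/\binom{n}{k-1},
\]
and $H\leq e^{-\mu}$. Let $u=n-a\geq1$. If $n/u\geq k_{j}$, then (\ref{pascal})
gives
\[
\mu(a)\geq\sum_{k_{j}\leq k\leq n/u}\Big(\frac1k-\frac un\Big)\geq\ln\frac{n}{uk_{j}}-1.
\]
So $H(a)\leq euk_{j}/n$, a bound that is trivial if $n/u<k_{j}$. Moreover,
\[
\mu(a+1)-\mu(a)\leq\frac1n\sum_{l=0}^{a}\binom al\Big/\binom{n-1}{l}=\frac1u .
\]
For the last equality, write the ratio as
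$\binom{n-1-l}{u-1}/\binom{n-1}{u-1}$; the numerators sum to $\binom nu$. By
independence of the labels,
\[
0\leq H(a)-H(a+1)\leq H(a)\big(\mu(a+1)-\mu(a)\big)\leq ek_{j}/n\leq2e/\nu_{j}.
\]
This gives (\ref{Fcond}) with $v=\nu_{j}$. Also $H(n)\leq k_{j}/n\leq1/2$, so
$F(n)\geq r_{j}/12$. Finally, $r_{j}^{2}\nu_{j}=\kappa$ and
$n\sum_{k\geq k_{i}}k^{-2}\leq2\nu_{i}$. For $i\leq j$, Lemma
\ref{lem:family}(b) therefore gives
$\E\ell_{i}\ell_{j}\leq\exp(\kappa\sqrt{\nu_{i}/\nu_{j}}/18)$, as required.

\item \textbf{Conclusion.} The mixture density $N^{-1}\sum_{j}\ell_{j}$ has second
moment at most $e^{\kappa}/N+1+o(1)=1+o(1)$. So the average of the $N$ laws
$\mathbb{Q}_{j}$ is within $o(1)$ of $\mathbb{Q}_{0}$ in total variation,
uniformly in $M$. With $\mathcal{E}=\{\Rh\geq1/2+r_{N}/100\}$, we get
\[
\mathbb{Q}_{0}(\mathcal{E})+\max_{j\geq1}\mathbb{Q}_{j}(\mathcal{E}^{c})\geq1-o(1).
\]
Let $M\to\infty$ with $n$ fixed. Under $\mathbb{Q}_{0}$ the limit of $\Rt$ is
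$1/2$, and Lemma \ref{lem:family}(a) applies with $\C_{1,\alpha_{N},\beta}$.
Under $\mathbb{Q}_{j}$ the limit is at least $1/2+r_{j}/48$. Hence
$\mathrm{err}(\Rh,\C_{1,\alpha_{j},\beta},r_{j}/200)\geq1/2-o(1)$ for some $j$.
Since $\kappa\sim\frac14\ln\ln n$ and $\gamma\leq1/2$, we have
$r_{j}\geq\frac13(\ln\ln n/n)^{\gamma(\alpha_{j},\beta)}$.
\end{enumerate}
\end{pf}

\subsection{Results in $L_{1}$ norm}

We first identify the benchmark when the moduli are known. The upper bounds
need only stability in mean, the first-moment setting that \cite{C} leaves for
further study.

\begin{theorem}[Minimax expected error]\label{th:L1}
Assume $\mathcal{H}$, and let $\omega_{e}\leq\omega_{1}$ be any moduli.
\begin{enumerate}
\item[(a)] Under stability in mean, $\E|\Rh_{w_{1}}-\Rt|\leq5\varepsilon_{1}$.
\item[(b)] If moreover $\omega_{e}=\omega_{1}$, leave-one-out satisfies
$\E|\Rh_{1}-\Rt|\leq7\varepsilon_{1}$.
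\item[(c)] For every estimator, the supremum of $\E|\Rh-\Rt|$ over the pairs
$(\Phi^{*},\PP)\in\C(\omega_{e},\omega_{1})$ is at least $\varepsilon_{1}/270$.
\end{enumerate}
\end{theorem}

\begin{pf}
Let $w=w_{1}$. By Lemma \ref{lem:var} and (\ref{star}),
\[
\E|\Rh_{w}-\Rt|\leq\omega_{e}(w)+\sqrt{\frac{1}{2n}+\frac{3\omega_{1}(w)}{w}}
\leq5\varepsilon_{1}.
\]
For (b), note that given the test sets, $Z_{I}$ is independent of
$(f_{1},f_{w})$. Hence
$\E|\Rh_{1}-\Rh_{w}|\leq\E\,\E_{T}d_{1}(f_{1},f_{w})\leq2\omega_{1}(w)\leq2\varepsilon_{1}$.
Part (c) is Theorem \ref{th:two} with $t=1$, since $160\sqrt e<270$.
\end{pf}

Our final rule has no parameter. Compute $\hat v$ as in Theorem
\ref{th:oracle} with $t=\ln n$. Put $v^{\star}=1$ if
$|\Rh_{1}-\Rh_{\hat v}|\leq(\ln n)^{2}/\sqrt n$, and $v^{\star}=\hat v$ otherwise.

Let $\mathcal{N}_{\beta}$ be the class with $\omega_{e}\equiv1/n$ and
$\omega_{1}(u)=(u/n)^{\beta}$. The risk of its members hardly depends on the
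training size, and it is contained in every $\C_{\lambda,\alpha,\beta}$.

\begin{theorem}[Price of adaptation in expectation]\label{th:L1adapt}
Assume $\mathcal{H}$. Fix $\lambda,\alpha,\beta$ and let $n\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly over $\C_{\lambda,\alpha,\beta}$,
\[
\E|\Rh_{v^{\star}}-\Rt|=
\begin{cases}
O\big((\ln n/n)^{\gamma}\big)&\text{if }\beta<1,\\
O(n^{-1/2})&\text{if }\alpha=\beta=1.
\end{cases}
\]
\item[(b)] Let $\beta<1$. Suppose that an estimator for $\Phi^{*}$ has expected
error $O(n^{-\gamma'})$ uniformly over $\mathcal{N}_{\beta}$, for some
$\gamma'>\gamma$. Then its worst expected error over $\C_{\lambda,\alpha,\beta}$
is at least $c(\ln n/n)^{\gamma}$ for large $n$, where $c>0$ depends only on
$\gamma$ and $\gamma'$.
\end{enumerate}
\end{theorem}

\noindent In particular, (b) applies to every estimator that is minimax, even up
to logarithms, for the same $\beta$ and one exponent larger than $\alpha$.

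\bigskip

\begin{pf}
(a) The error never exceeds $1$, so the exceptional event in (\ref{adapted})
contributes at most $1/n$. If $\beta<1$, then $\Gamma$ is bounded and
$\gamma<1/2$. Replacing $\hat v$ by $v^{\star}$ adds at most
$(\ln n)^{2}/\sqrt n$, and the claim follows from Example \ref{ex:holder}.

If $\alpha=\beta=1$, use $\Gamma\leq J$. Outside the exceptional event,
$|\Rh_{\hat v}-\Rt|=O(\ln n/\sqrt n)$, which is below $(\ln n)^{2}/(2\sqrt n)$ for
large $n$. The rule then rejects $\Rh_{1}$ only when $\Rh_{\hat v}$ is closer to
$\Rt$. So the error is at most $|\Rh_{1}-\Rt|$, and Theorem \ref{th:L1}(b)
applies.

(b) It suffices to treat $\lambda=1$. Apply Theorem \ref{th:two} with
$\omega_{0}\equiv1/n$ and $t=(\gamma'-\gamma)\ln n$. Since
$\varepsilon_{t}\geq(t/n)^{\gamma}\geq n^{-\gamma}$, Markov's inequality gives
$\mathrm{err}(\Rh,\mathcal{N}_{\beta},\varepsilon_{t}/40)=O(e^{-t})$. Therefore
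$\mathrm{err}(\Rh,\C_{1,\alpha,\beta},\varepsilon_{t}/40)\geq1-O(e^{-t/4})$, which
tends to $1$.
\end{pf}

\begin{remark}
For $\beta<1$, part (a) also holds under stability in mean. Take expectations
in Theorem \ref{th:oracle} at $v=w_{\tau}$, and use
$\E B(v)\leq\sum_{u\leq v}\omega_{e}(u)\leq\lambda(v/n)^{\alpha}/(1-2^{-\alpha})$
and $\E\sqrt{S(v)}\leq\sqrt{\E S(v)}$.
\end{remark}

\noindent To summarize:
\begin{itemize}
\item With known stability, the test size should solve
$v\,\omega_{e}(v)^{2}=\omega_{1}(v)$. No other method of risk assessment has a
worst-case expected error of smaller order.
\item The held-out losses suffice to choose the test size. The price is a factor
$\ln\ln n$ in the sample size at fixed confidence, and $\ln n$ in expectation.
Knowing the algorithm does not reduce it.
\item Within the classes of hypothesis stability there is no price.
Leave-one-out is optimal in expectation, and the tolerances $5t/u$ match the
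tuned cross-validation at confidence $1-e^{-t}$.
\item We have not optimized the constants. Our upper and lower \emph{tail} bounds
differ by the factor $\sqrt\Gamma$, which is bounded for $\beta<1$ but is of order
$\sqrt{\ln n}$ for $\beta=1$.
\end{itemize}

\section{Appendix}

\subsection{A variance inequality}

The following argument goes back to \cite{RW,DW}. See \cite{KKV,ZRM} for versions
with folds.

\begin{lemma}\label{lem:var}
Under $\mathcal{H}$ and stability in mean, for $v\in\V$,
\[
\E(\Rh_{v}-\Rb_{v})^{2}\leq\frac{1}{2n}+\frac{3\omega_{1}(v)}{v}.
\]
\end{lemma}

\begin{pf}
Let $U_{1},\dots,U_{K}$ be disjoint index sets of size $v$, with
$K=\lfloor n/v\rfloor$, and let $\PP_{a}$ be the empirical measure of $U_{a}$. Put
\[
g_{a}=(\PP_{a}-\PP)\psi_{-U_{a}},\qquad
g_{a}^{b}=(\PP_{a}-\PP)\psi_{-(U_{a}\cup U_{b})}\quad(a\neq b).
\]
In both designs, $\Rh_{v}-\Rb_{v}$ is an average of quantities
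$K^{-1}\sum_{a}g_{a}$. By convexity it suffices to treat one of them.

We have $\E g_{a}^{2}\leq1/(4v)$. Both $g_{b}$ and $g_{b}^{a}$ have mean zero
given the observations outside $U_{b}$, and those observations determine
$g_{a}^{b}$. The same holds with $a$ and $b$ exchanged, so
\[
\E g_{a}g_{b}=\E(g_{a}-g_{a}^{b})(g_{b}-g_{b}^{a}).
\]
Conditioning on the observations outside $U_{a}$ gives
\[
\E(g_{a}-g_{a}^{b})^{2}\leq\frac1v\,\E\,d_{1}(\psi_{-U_{a}},\psi_{-(U_{a}\cup U_{b})})
\leq\frac{3\omega_{1}(v)}{v}.
\]
The result follows from the Cauchy--Schwarz inequality and $Kv\geq n/2$.
\end{pf}

\begin{thebibliography}{99}
\bibitem{APS} A. Aghbalou, F. Portier and A. Sabourin. On the bias of K-fold
cross validation with stable learners. \emph{AISTATS}, 2023.
\bibitem{BKL} A. Blum, A. Kalai and J. Langford. Beating the hold-out: bounds for
K-fold and progressive cross-validation. \emph{COLT}, 1999.
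\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization.
\emph{J. Mach. Learn. Res.} 2, 2002.
\bibitem{BKZ} O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for
uniformly stable algorithms. \emph{COLT}, 2020.
\bibitem{BL} L. Brown and M. Low. A constrained risk inequality with applications
to nonparametric functional estimation. \emph{Ann. Statist.} 24, 1996.
\bibitem{CMS} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order
bounds for prediction with expert advice. \emph{Machine Learning} 66, 2007.
\bibitem{C} M. Cornec. Concentration inequalities of the cross-validation
estimate for stable predictors. arXiv:1011.5133, 2010.
\bibitem{DW} L. Devroye and T. Wagner. Distribution-free inequalities for the
deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory} 25, 1979.
\bibitem{G} M. Giles. Multilevel Monte Carlo path simulation.
\emph{Oper. Res.} 56, 2008.
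\bibitem{HHW} E. Han, C. Huang and K. Wang. Model assessment and selection under
temporal distribution shift. \emph{ICML}, 2024.
\bibitem{KKV} S. Kale, R. Kumar and S. Vassilvitskii. Cross-validation and
mean-square stability. \emph{Innovations in Computer Science}, 2011.
\bibitem{KR} M. Kearns and D. Ron. Algorithmic stability and sanity-check bounds
for leave-one-out cross-validation. \emph{Neural Computation} 11, 1999.
\bibitem{KB} B. Kim and R. F. Barber. Black-box tests for algorithmic stability.
\emph{Information and Inference} 12, 2023.
\bibitem{KN} S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and
generalization error. \emph{UAI}, 2002.
\bibitem{L} O. Lepski. On a problem of adaptive estimation in Gaussian white
noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem{LB} Y. Luo and R. F. Barber. The limits of assumption-free tests for
algorithm performance. arXiv:2402.07388, 2024.
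\bibitem{MU} A. Mazzetto and E. Upfal. An adaptive algorithm for learning with
unknown distribution drift. \emph{NeurIPS}, 2023.
\bibitem{NUW} I. Nachum, R. Urbanke and T. Weinberger. Minimax limits of k-fold
cross-validation via majority. arXiv:2605.25859, 2026.
\bibitem{NN} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and
generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{RW} W. Rogers and T. Wagner. A finite sample distribution-free
performance bound for local discrimination rules. \emph{Ann. Statist.} 6, 1978.
\bibitem{S} V. Spokoiny. Adaptive hypothesis testing using wavelets.
\emph{Ann. Statist.} 24, 1996.
\bibitem{ZRM} H. Zou, K. Rahnama Rad and A. Maleki. A stability theory of
cross-validation: bias and variance in high dimensions. arXiv:2612.22189, 2026.
\end{thebibliography}

\end{document}
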